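\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eb}{\mathbf e}
\newcommand{\hb}{\mathbf h}
\newcommand{\pb}{\mathbf p}
\newcommand{\sbf}{\mathbf s}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Bb}{\mathbf B}
\newcommand{\Gb}{\mathbf G}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Ib}{\mathbf I}
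\newcommand{\Jb}{\mathbf J}
\newcommand{\Kb}{\mathbf K}
\newcommand{\Lb}{\mathbf L}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Rb}{\mathbf R}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bchi}{\bm\chi}
\newcommand{\bzeta}{\bm\zeta}
\newcommand{\Gam}{\bm\Gamma}
\newcommand{\one}{\mathbf 1_N}
\newcommand{\zero}{\mathbf 0}

\title{Exponential Convergence of Distributed Equality-Constrained Optimization via Three Eigenvector Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex problems with nonlinear equality constraints can be solved over a
network by a high-gain multiplier feedback that imitates feedback
linearization. The main theorem of Ren, Wang, Su and Shi states that this
dynamics converges locally and exponentially, at nearly the rate of the ideal
feedback-linearized flow. This paper gives a short proof of that theorem,
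with the full range of rates and for general nonlinear output dynamics. In a
suitable inner product, a slowly decaying eigenvector of the Jacobian must
satisfy three elementary inequalities, and these are incompatible at high
gain. The proof needs no analysis of the ideal flow, no adapted coordinates,
no boundary-layer system and no singular-perturbation theorem. The same
argument covers coupled constraints and identifies the exact limiting rate.
For coupled constraints, an example shows that this rate can be smaller than
the value originally stated.
\end{abstract}

\textbf{Keywords:} distributed optimization, nonlinear equality constraints,
high-gain feedback, local convergence rate.

\section{Introduction}

In distributed optimization, agents that communicate only with their
neighbors seek a common minimizer of the sum of their costs. Equality
constraints may belong to single agents or couple all of them. In either case
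the Lagrange multipliers can be treated as control inputs whose task is to
remove the constraint violation. For centralized problems this view has led
to proportional--integral (PI) and feedback-linearization (FL) methods
\citep{cerone,zhang}.

\citet{ren} carried the FL design over to networks. Since no agent can
evaluate the ideal FL input, they replaced it by a distributed
singular-perturbation (SP) realization with gain of order $1/\tau$. Their
Theorem~1 states that, for small $\tau$, the realization converges locally at
any prescribed rate below $\min\{\rho/N,\alpha_G\}$. Here $\rho$ is a
quadratic-growth constant on the feasible set, $N$ is the number of agents,
and $\alpha_G$ is the rate assigned to the constraint violation. Their proof,
the only one we know of, first solves for the ideal input. It then constructs
normalized coordinates along the feasible manifold and a composite Lyapunov
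function for the ideal flow. Finally, it analyzes a boundary-layer system,
builds a second composite Lyapunov function, and converts the estimate back
to the original variables.

A classical alternative for multiplier methods is to linearize and to pair
the eigenvalue equation with its eigenvector; see \citet{polyak} and
\citet[Section~4.4]{bertsekas}, and \citet{matei} for networks. More recently,
\citet[Theorem~4.2]{centorrino} proved local exponential stability of PI and
PID multiplier flows with scalar gains. \citet{liu} treated diagonal gains,
with exact decay conditions for one active constraint and eigenvalue
expansions for large integral gain. The theorem considered here requires a
prescribed rate for any number of constraints, and an integral action whose
Jacobian need not be symmetric or diagonalizable. The rate itself is the one
suggested by high-gain theory, in which the bounded closed-loop eigenvalues
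approach the transmission zeros \citep{young}.

We follow the linearization route and obtain the rate directly, without
separating slow and fast eigenvalues. The final step multiplies three gains
around a loop, in the manner of the small-gain argument of \citet{zames}. Our
contributions are the following.
\begin{itemize}
\item We prove Theorem~1 of \citet{ren} in full. Its main step becomes a
statement of linear algebra, Lemma~\ref{lem:key}, in which curvature, output
stability and constraint regularity each supply one inequality. The only
outside tools are the Lagrange multiplier theorem and stability by
linearization.
\item We apply the same lemma to coupled constraints and determine the exact
limiting rate for both problems. This confirms that the realization recovers
the rate of the ideal flow. It also shows that the value $\rho/N$ in
Proposition~2 and Theorem~2 of \citet{ren} needs a correction. The local
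results on Euler discretization follow in a few lines.
\end{itemize}

Section~\ref{sec:problem} lists the assumptions and the two standard tools.
Sections~\ref{sec:local} and~\ref{sec:coupled} treat local and coupled
constraints. Section~\ref{sec:discussion} discusses sharpness,
Section~\ref{sec:euler} treats discrete time, and
Section~\ref{sec:conclusion} concludes. Lemmas are proved where they are
stated and the other results in the appendices. The whole proof of the main
theorem consists of Lemmas~\ref{lem:lagrange}--\ref{lem:key} and
Appendix~\ref{app:main}.

\textbf{Notation.} All spaces are finite-dimensional inner-product spaces,
and $\|\cdot\|$ is the associated vector or operator norm. They are
complexified, with Hermitian inner products, when eigenvectors are discussed.
We write $\Ab^\sharp$ for the adjoint, $\Lb^+$ for the Moore--Penrose inverse,
$\im$ for the image, $D$ for the derivative and $\col$ for vertical stacking.
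A minimum over the empty set is $+\infty$.

\section{Problem Formulation}
\label{sec:problem}

Agent $i\in\{1,\ldots,N\}$ holds a variable $\xb_i\in\R^d$, a cost
$f_i:\R^d\to\R$ and a constraint map $\hb_i$ with Jacobian $\Jb_i$. The agents
must agree on a minimizer of $F:=\sum_i f_i$ over a set $\Omega\subset\R^d$.
For local and for coupled constraints, respectively, this set is
\begin{align}
\Omega&=\{\sbf:\hb_i(\sbf)=\zero\text{ for all }i\},
 &&\hb_i:\R^d\to\R^{r_i},\tag{$\mathcal P_{\rm d}$}\\
\Omega&=\{\sbf:\textstyle\sum_i\hb_i(\sbf)=\zero\},
 &&\hb_i:\R^d\to\R^{q}.\tag{$\mathcal P_{\rm c}$}
\end{align}
Put $r:=\sum_i r_i$, $\xb:=\col(\xb_i)$, $f(\xb):=\sum_i f_i(\xb_i)$,
$\hb(\xb):=\col(\hb_i(\xb_i))$ and $\Jb(\xb):=D\hb(\xb)$. With
$\Lb_{\mathcal G}$ the weighted Laplacian of the network, let
$\Lb:=\Lb_{\mathcal G}\otimes\Ib_d$ and $\Lb_q:=\Lb_{\mathcal G}\otimes\Ib_q$.

\begin{assumption}
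\label{asm:graph}
Communication takes place over a connected undirected graph.
\end{assumption}

Thus $\Lb$ and $\Lb_q$ are symmetric and positive semidefinite. Their kernels
consist of the vectors with equal blocks, and their images of the vectors
whose blocks sum to zero.

\begin{assumption}
\label{asm:smooth}
All $f_i$ and $\hb_i$ are of class $C^2$.
\end{assumption}

\begin{assumption}
\label{asm:growth}
There are $\sbf^\ast\in\Omega$ and $\rho>0$ such that
$F(\sbf)\ge F(\sbf^\ast)+\frac\rho2\|\sbf-\sbf^\ast\|^2$ for all
$\sbf\in\Omega$ near $\sbf^\ast$.
\end{assumption}

\begin{assumption}
\label{asm:rank}
The matrix $\col(\Jb_1(\sbf^\ast),\ldots,\Jb_N(\sbf^\ast))$ for
$\mathcal P_{\rm d}$, or $\sum_i\Jb_i(\sbf^\ast)$ for $\mathcal P_{\rm c}$,
has full row rank.
\end{assumption}

These conditions are implied by those of \citet{ren}, who also ask for
locally Lipschitz Hessians $\nabla^2f_i$. We write
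$\xb^\ast:=\one\otimes\sbf^\ast$.

An equilibrium $\eb^\ast$ of $\dot\eb=\Phi(\eb)$ \emph{has rate} $\alpha>0$ if
there are $C,\delta>0$ such that every solution with
$\|\eb(0)-\eb^\ast\|<\delta$ exists for all $t\ge0$ and satisfies
$\|\eb(t)-\eb^\ast\|\le Ce^{-\alpha t}\|\eb(0)-\eb^\ast\|$. This property does
not depend on the norm or on the choice of linear coordinates, and it excludes
any other equilibrium within distance $\delta$.

We use two textbook facts. The first is the Lagrange multiplier theorem with
its second-order necessary condition \citep[Proposition~3.1.1]{bertsekas}.

\begin{lemma}
\label{lem:lagrange}
Let $\phi:\cE\to\R$ and $\yb:\cE\to\cY$ be $C^2$. Suppose that $\xb^\ast$
locally minimizes $\phi$ on $\{\yb=\zero\}$ and that $D\yb(\xb^\ast)$ is onto.
Then, for some $\pb^\ast\in\cY$, the function
$\phi+\langle\pb^\ast,\yb\rangle$ has zero gradient at $\xb^\ast$, and its
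Hessian there is positive semidefinite on $\ker D\yb(\xb^\ast)$.
\end{lemma}

The second is Lyapunov's indirect method. We recall the usual proof in order
to keep track of the rate.

\begin{lemma}
\label{lem:lin}
Let $\Phi$ be a $C^1$ vector field with $\Phi(\eb^\ast)=\zero$, let
$\Rb:=D\Phi(\eb^\ast)$, and let $\alpha>0$.
\begin{itemize}
\item[(a)] If all eigenvalues of $\Rb$ satisfy $\re\lambda<-\alpha$, then
$\eb^\ast$ has rate $\alpha$.
\item[(b)] If $\eb^\ast$ has rate $\alpha$, then all eigenvalues of $\Rb$
satisfy $\re\lambda\le-\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Use orthonormal coordinates centered at $\eb^\ast$. In (a), $\Rb+\alpha\Ib$ is
Hurwitz, so $\Rb^\top\Pb+\Pb\Rb=-2\alpha\Pb-\Ib$ has a solution $\Pb\succ0$.
On a small sublevel set of $V(\eb):=\eb^\top\Pb\eb$,
\begin{equation}
\label{eq:V}
\dot V=2\eb^\top\Pb\Phi(\eb)=-2\alpha V-\|\eb\|^2+o(\|\eb\|^2)
\le-2\alpha V-\tfrac12\|\eb\|^2 .
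\end{equation}
That set is therefore forward invariant, and (a) follows. In (b), the time-$t$
flow has derivative $e^{t\Rb}$ at the equilibrium. Hence
$\|e^{t\Rb}\|\le Ce^{-\alpha t}$ for all $t\ge0$, which gives the claim.
\end{proof}

\section{Distributed Local Equality Constraints}
\label{sec:local}

This section recalls the dynamics of \citet{ren} for $\mathcal P_{\rm d}$ and
then establishes its convergence.

\subsection{The Feedback-Linearization Design and Its Realization}

Let $\cE:=\R^{Nd}$ and $\cY:=\im\Lb\times\R^r$. Define the output
$\yb:\cE\to\cY$, its derivative, and the input map $\Bb(\xb):\cY\to\cE$ by
\[
\yb(\xb):=\col(\Lb\xb,\hb(\xb)),\qquad \Ab(\xb):=D\yb(\xb),\qquad
\Bb(\xb)\col(\vb,\bm\mu):=\vb+\Jb(\xb)^\top\bm\mu .
\]
The designer chooses a gain
$\Kb_0=\operatorname{blkdiag}(K_{0c}\Ib,K_{0h}\Ib)$ with $K_{0c},K_{0h}>0$,
and an output vector field $\Gb$.

\begin{assumption}
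\label{asm:G}
The map $\Gb:\cY\to\cY$ is $C^1$, and the origin is an equilibrium of
$\dot\yb=\Gb(\yb)$ with rate $\alpha_G>0$.
\end{assumption}

The \emph{ideal FL dynamics} is $\dot\xb=-\nabla f(\xb)-\Bb(\xb)\ub$, where
$\ub\in\cY$ is chosen at each state so that $\dot\yb=\Gb(\yb)$. Its
\emph{SP realization} \citep[equation~(8)]{ren} is the system on
$\cE\times\cY$ given by
\begin{equation}
\label{eq:sp}
\dot\xb=-\nabla f(\xb)-\Bb(\xb)\big(\zb+\tau^{-1}\Kb_0\yb(\xb)\big),\qquad
\dot\zb=-\tau^{-1}\Kb_0\Gb(\yb(\xb)).
\end{equation}
It uses only neighbor information when $\Gb$ acts separately on each agent's
residuals. Our analysis does not need this separability.

We keep the Euclidean inner product on $\cE$, and from now on equip $\cY$ with
\begin{equation}
\label{eq:ip}
\big\langle\col(\vb,\bm\mu),\col(\vb',\bm\mu')\big\rangle
:=K_{0c}\,\vb^\top\Lb^+\vb'+K_{0h}\,\bm\mu^\top\bm\mu' .
\end{equation}
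This is an inner product because $\Lb^+$ is positive definite on $\im\Lb$.
The weight $\Lb^+$ is familiar from distributed primal--dual analysis; see,
e.g., \citet{yi}. Here it absorbs the graph and the gains into an adjoint.

\begin{lemma}
\label{lem:adjoint}
Under Assumptions~\ref{asm:graph}--\ref{asm:rank},
$\Ab(\xb)^\sharp=\Bb(\xb)\Kb_0$ for every $\xb$, and $\Ab(\xb^\ast)$ maps
$\cE$ onto $\cY$.
\end{lemma}

\begin{proof}
Let $\pb=\col(\vb,\bm\mu)\in\cY$. Since $\Lb\Lb^+\vb=\vb$,
\[
\langle\Ab(\xb)\bxi,\pb\rangle
=K_{0c}\,\bxi^\top\vb+K_{0h}\,\bxi^\top\Jb(\xb)^\top\bm\mu
=\bxi^\top\Bb(\xb)\Kb_0\pb .
\]
To solve $\Ab(\xb^\ast)\bxi=\pb$, first solve $\Lb\bxi=\vb$. Adding
$\one\otimes\sbf$ to $\bxi$ preserves this equation and changes
$\Jb(\xb^\ast)\bxi$ by $\col(\Jb_i(\sbf^\ast))\sbf$. By
Assumption~\ref{asm:rank}, this change can be any vector in $\R^r$.
\end{proof}

\subsection{Local Exponential Convergence}

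The eigenvalue equations of \eqref{eq:sp} at its equilibrium will take the
form
\begin{subequations}
\label{eq:eig}
\begin{align}
\lambda\bxi+\Hb\bxi+\Ab^\sharp\pb&=\zero,\label{eq:eig1}\\
(\lambda\Ib-\Gam)\Ab\bxi&=\tau\lambda\pb,\label{eq:eig2}
\end{align}
\end{subequations}
where $\Hb$ is the Hessian of the Lagrangian, $\Ab=\Ab(\xb^\ast)$ and
$\Gam=D\Gb(\zero)$. The next lemma is the main step of the paper.

\begin{lemma}
\label{lem:key}
Let $\Hb:\cE\to\cE$, $\Ab:\cE\to\cY$ and $\Gam:\cY\to\cY$ be linear, with
$\Hb$ self-adjoint, and let $0<\alpha<m_0$. Suppose that
\begin{itemize}
\item[(i)] $\langle\Hb\bxi,\bxi\rangle\ge m_0\|\bxi\|^2$ for all
$\bxi\in\ker\Ab$;
\item[(ii)] all eigenvalues of $\Gam$ have real part less than $-\alpha$;
\item[(iii)] $\Ab$ is onto.
\end{itemize}
Then there is $\tau^\ast>0$ such that, for $0\le\tau<\tau^\ast$ and
$\re\lambda\ge-\alpha$, the only complex solution of \eqref{eq:eig} is
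$(\bxi,\pb)=(\zero,\zero)$.
\end{lemma}

\begin{proof}
By (iii), there is $\sigma>0$ with $\|\Ab^\sharp\pb\|\ge\sigma\|\pb\|$ on
$\cY$ and $\|\Ab\bxi\|\ge\sigma\|\bxi\|$ on $(\ker\Ab)^\perp$. Let
$(\bxi,\pb)$ solve \eqref{eq:eig} with $\tau\ge0$ and $\re\lambda\ge-\alpha$.

\emph{Curvature.} Write $\bxi=\bxi_0+\bxi_1$ with $\bxi_0\in\ker\Ab$ and
$\bxi_1\perp\ker\Ab$. Pairing \eqref{eq:eig1} with $\bxi_0$ gives
$\lambda\|\bxi_0\|^2+\langle\Hb\bxi_0,\bxi_0\rangle
=-\langle\Hb\bxi_1,\bxi_0\rangle$. Taking real parts, we get
$(m_0-\alpha)\|\bxi_0\|\le\|\Hb\|\,\|\bxi_1\|$. Since
$\sigma\|\bxi_1\|\le\|\Ab\bxi\|$,
\begin{equation}
\label{eq:one}
\|\bxi\|\le c_1\|\Ab\bxi\|,\qquad
c_1:=\frac1\sigma\Big(1+\frac{\|\Hb\|}{m_0-\alpha}\Big).
\end{equation}

\emph{Output stability.} By (ii), the map $s\mapsto s(s\Ib-\Gam)^{-1}$ is
continuous on the half-plane $\re s\ge-\alpha$. It tends to $\Ib$ at infinity,
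so it is bounded there. Thus \eqref{eq:eig2} gives
\begin{equation}
\label{eq:two}
\|\Ab\bxi\|\le\tau c_2\|\pb\|,\qquad
c_2:=\sup_{\re s\ge-\alpha}\|s(s\Ib-\Gam)^{-1}\|<\infty .
\end{equation}

\emph{Regularity.} Substituting $\lambda\bxi$ from \eqref{eq:eig1} into
\eqref{eq:eig2} gives
$(\tau\lambda\Ib+\Ab\Ab^\sharp)\pb=-(\Ab\Hb+\Gam\Ab)\bxi$. Pairing with $\pb$
and taking real parts, we get
\begin{equation}
\label{eq:three}
(\sigma^2-\tau\alpha)\|\pb\|\le c_3\|\bxi\|,\qquad c_3:=\|\Ab\Hb+\Gam\Ab\|.
\end{equation}

The constants do not depend on $\lambda$ or $\tau$, and
\eqref{eq:one}--\eqref{eq:three} combine to
$(\sigma^2-\tau\alpha)\|\pb\|\le\tau c_1c_2c_3\|\pb\|$. Therefore $\pb=\zero$
whenever
\[
\tau<\tau^\ast:=\frac{\sigma^2}{\alpha+c_1c_2c_3},
\]
and then $\bxi=\zero$ by \eqref{eq:two} and \eqref{eq:one}.
\end{proof}

Applying the lemma to the Jacobian of \eqref{eq:sp} yields the main theorem;
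see Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{asm:graph}--\ref{asm:G} hold for $\mathcal P_{\rm d}$.
There is $\zb^\ast\in\cY$ such that $(\xb^\ast,\zb^\ast)$ is an equilibrium of
\eqref{eq:sp} for all $\tau>0$. For every
$\alpha\in(0,\min\{\rho/N,\alpha_G\})$ there is $\tau^\ast>0$ with the
following property. For each $\tau\in(0,\tau^\ast)$ the equilibrium is locally
unique in $\cE\times\cY$, and there are $C,\delta>0$ such that
\[
\|\xb(t)-\xb^\ast\|+\|\zb(t)-\zb^\ast\|+\|\Lb\xb(t)\|+\|\hb(\xb(t))\|
\le Ce^{-\alpha t}\big(\|\xb(0)-\xb^\ast\|+\|\zb(0)-\zb^\ast\|\big)
\]
for all $t\ge0$, whenever $\zb(0)\in\cY$ and
$\|\xb(0)-\xb^\ast\|+\|\zb(0)-\zb^\ast\|<\delta$.
\end{theorem}

\begin{remark}
This is Theorem~1 of \citet{ren}. Their rates
$0<\alpha_{\rm SP}<\alpha_{\rm FL}<\min\{\rho/N,\alpha_G\}$ fill the same
interval, and $\zb(0)\in\cY$ is their initialization rule. Since norms are
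equivalent, $\zb$ may be measured in the Euclidean norm.
\end{remark}

\section{Coupled Equality Constraints}
\label{sec:coupled}

For $\mathcal P_{\rm c}$, \citet{ren} add a variable $\bzeta\in\im\Lb_q$ and
impose $\hb(\xb)+\Lb_q\bzeta=\zero$. The primal state is now
$\bchi=\col(\xb,\bzeta)$, and we set
\begin{gather*}
\cE:=\R^{Nd}\times\im\Lb_q,\qquad \cY:=\im\Lb\times\R^{Nq},\qquad
f(\bchi):=f(\xb),\\
\yb(\bchi):=\col(\Lb\xb,\hb(\xb)+\Lb_q\bzeta),\qquad
\Bb(\bchi)\col(\vb,\bm\mu):=\col(\vb+\Jb(\xb)^\top\bm\mu,\Lb_q\bm\mu).
\end{gather*}
The map $\Ab=D\yb$, the inner products, the ideal FL dynamics and the
realization \eqref{eq:sp} are defined as before, with $\bchi$ in place of
$\xb$. Let $\bzeta^\ast:=-\Lb_q^+\hb(\xb^\ast)$ and
$\bchi^\ast:=\col(\xb^\ast,\bzeta^\ast)$. The blocks of $\hb(\xb^\ast)$ sum to
zero, so $\yb(\bchi^\ast)=\zero$.

\begin{theorem}
\label{thm:coupled}
Let Assumptions~\ref{asm:graph}--\ref{asm:G} hold for $\mathcal P_{\rm c}$,
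and put $\kappa:=\|\Lb_q^+\Jb(\xb^\ast)\|$. There is $\zb^\ast\in\cY$ such
that $(\bchi^\ast,\zb^\ast)$ is an equilibrium of the realization for all
$\tau>0$. For every $\alpha$ with
\[
0<\alpha<\min\Big\{\frac{\rho}{N(1+\kappa^2)},\,\alpha_G\Big\}
\]
there is $\tau^\ast>0$ with the following property. For each
$\tau\in(0,\tau^\ast)$ the equilibrium is locally unique in $\cE\times\cY$,
and there are $C,\delta>0$ such that
\[
\|\bchi(t)-\bchi^\ast\|+\|\zb(t)-\zb^\ast\|+\|\yb(\bchi(t))\|
\le Ce^{-\alpha t}\big(\|\bchi(0)-\bchi^\ast\|+\|\zb(0)-\zb^\ast\|\big)
\]
for all $t\ge0$ and all initial states in $\cE\times\cY$ with
\[
\|\xb(0)-\xb^\ast\|+\|\hb(\xb(0))+\Lb_q\bzeta(0)\|+\|\zb(0)-\zb^\ast\|<\delta .
\]
\end{theorem}

The next section enlarges the range of $\alpha$ to the exact one, and shows
that the factor $1+\kappa^2$ cannot be omitted.

\section{Discussion}
\label{sec:discussion}

\subsection{The Exact Limiting Rate}

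Consider either problem, with $\bchi=\xb$ for $\mathcal P_{\rm d}$. Let
$\pb^\ast:=\Kb_0^{-1}\zb^\ast$, and let $\Hb$ be the Hessian of
$f+\langle\pb^\ast,\yb\rangle$ at $\bchi^\ast$. Define
\begin{gather*}
m:=\min\{\bxi^\top\Hb\bxi:\bxi\in\ker\Ab(\bchi^\ast),\ \|\bxi\|=1\},\\
\gamma:=\min\{-\re\lambda:\lambda\text{ is an eigenvalue of }D\Gb(\zero)\},
\qquad \bar\alpha:=\min\{m,\gamma\}.
\end{gather*}

\begin{proposition}
\label{prop:sharp}
Let Assumptions~\ref{asm:graph}--\ref{asm:G} hold.
\begin{itemize}
\item[(a)] Theorems~\ref{thm:main} and~\ref{thm:coupled} hold for every
$\alpha\in(0,\bar\alpha)$.
\item[(b)] If $\alpha>\bar\alpha$, then for all sufficiently small $\tau$ the
equilibrium of the realization does not have rate $\alpha$.
\item[(c)] The ideal FL dynamics is well defined near $\bchi^\ast$. This point
is an equilibrium with every rate in $(0,\bar\alpha)$ and no rate above
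$\bar\alpha$.
\end{itemize}
\end{proposition}

Thus, in both problems, if the ideal dynamics has rate $\alpha_{\rm FL}$, the
realization attains any given $\alpha_{\rm SP}<\alpha_{\rm FL}$ for all small
$\tau$.

\subsection{The Effect of the Auxiliary Variable}

Proposition~2 and Theorem~2 of \citet{ren} assert all rates below
$\min\{\rho/N,\alpha_G\}$ for $\mathcal P_{\rm c}$ as well. This range is too
large in general. The variable $\bzeta$ must move with $\xb$ along the
feasible set, and its motion adds to the length of a tangent vector without
adding curvature.

For an example, join two agents by an edge of weight one, let $d=2$ and $q=1$,
and take
\[
f_1(\sbf)=f_2(\sbf)=\tfrac12\|\sbf\|^2,\qquad h_1(\sbf)=s_1+2s_2,\qquad
h_2(\sbf)=s_1-2s_2,\qquad \Gb(\yb)=-\yb .
\]
All the hypotheses of those two results hold, with $\sbf^\ast=\zero$ and
$\rho/N=\alpha_G=1$. However, $\ker\Ab$ is spanned by the vector $\bxi$ with
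components $\xb_1=\xb_2=(0,1)$ and $\bzeta=(-1,1)$. It satisfies
$\bxi^\top\Hb\bxi=2$ and $\|\bxi\|^2=4$, so $\bar\alpha=1/2$. By
Proposition~\ref{prop:sharp}, each rate in $(1/2,1)$ fails for the ideal
dynamics, and fails for the realization when $\tau$ is small. As a direct
check, $\bchi(t)=a(t)\bxi$ with $\dot a=-a/2$ solves the ideal dynamics, with
inputs $\vb_1=-\vb_2=(a/4,0)$ and $\bm\mu=(-a/4,a/4)$.

A small change of design restores the stated range. Replacing $\Lb_q$ by
$\beta\Lb_q$ with $\beta>0$ leaves the proof of Theorem~\ref{thm:coupled}
intact and divides $\kappa$ by $\beta$. Any rate below
$\min\{\rho/N,\alpha_G\}$ is then reached by taking first $\beta$ large and
then $\tau$ small.

\section{Discrete-Time Implementation}
\label{sec:euler}

Write either realization as $\dot\eb=\Phi(\eb)$, where $\eb\in\cE\times\cY$ is
the deviation from the equilibrium. The algorithms FS-NDE and FS-NCE of
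\citet{ren} are the Euler iterations $\eb^{k+1}=\eb^k+T\Phi(\eb^k)$. The
following statement covers their Theorems~4 and~5.

\begin{theorem}
\label{thm:euler}
Under Assumptions~\ref{asm:graph}--\ref{asm:G}, fix $\tau$ for which the
equilibrium has rate $\alpha_{\rm SP}$, and let $0<\alpha<\alpha_{\rm SP}$.
There are $T^\ast,C,\delta>0$ such that, for $0<T<T^\ast$ and
$\|\eb^0\|<\delta$,
\[
\|\eb^k\|+\|\yb(\bchi^k)\|\le Ce^{-\alpha kT}\|\eb^0\|,\qquad k=0,1,2,\ldots
\]
In particular, the fixed point is locally unique.
\end{theorem}

\section{Conclusions}
\label{sec:conclusion}

The local convergence of the distributed SP realization, including its rate,
follows from three inequalities for an eigenvector of the Jacobian. The same
inequalities cover coupled constraints and, at $\tau=0$, the ideal FL
dynamics. The argument is local. It does not address the larger regions of
attraction that \citet[Theorem~3]{ren} study under additional hypotheses.

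\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The zeros of $\yb$ are the points $\xb=\one\otimes\sbf$ with $\sbf\in\Omega$.
At such points $f(\xb)=F(\sbf)$ and
$\|\xb-\xb^\ast\|^2=N\|\sbf-\sbf^\ast\|^2$. By Assumption~\ref{asm:growth},
$\xb^\ast$ therefore locally minimizes
\[
\phi(\xb):=f(\xb)-\frac{\rho}{2N}\|\xb-\xb^\ast\|^2
\]
on $\{\yb=\zero\}$. The map $\Ab:=\Ab(\xb^\ast)$ is onto by
Lemma~\ref{lem:adjoint}. Hence Lemma~\ref{lem:lagrange} provides
$\pb^\ast\in\cY$ with
\begin{equation}
\label{eq:kkt}
\nabla f(\xb^\ast)+\Ab^\sharp\pb^\ast=\zero,\qquad
\bxi^\top\Hb\bxi\ge\frac\rho N\|\bxi\|^2\quad\text{for }\bxi\in\ker\Ab,
\end{equation}
where $\Hb$ is the Hessian of $f+\langle\pb^\ast,\yb\rangle$ at $\xb^\ast$.
Equivalently, $\Hb$ is the derivative of
$\nabla f(\xb)+\Ab(\xb)^\sharp\pb^\ast$ at $\xb^\ast$.

Put $\zb=\Kb_0\wb$ and $\zb^\ast:=\Kb_0\pb^\ast$. By Lemma~\ref{lem:adjoint},
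\eqref{eq:sp} becomes
\[
\dot\xb=-\nabla f(\xb)-\Ab(\xb)^\sharp\big(\wb+\tau^{-1}\yb(\xb)\big),\qquad
\tau\dot\wb=-\Gb(\yb(\xb)).
\]
This vector field is $C^1$, and by \eqref{eq:kkt} it vanishes at
$(\xb^\ast,\pb^\ast)$. Let $\Gam:=D\Gb(\zero)$. The equations for an
eigenvector $(\bxi,\bm\omega)$ of the Jacobian at this point are
\[
\lambda\bxi=-\Hb\bxi-\Ab^\sharp(\bm\omega+\tau^{-1}\Ab\bxi),\qquad
\tau\lambda\bm\omega=-\Gam\Ab\bxi .
\]
The invertible substitution $\pb:=\bm\omega+\tau^{-1}\Ab\bxi$ turns them into
\eqref{eq:eig}.

By Lemma~\ref{lem:lin}(b), the eigenvalues of $\Gam$ have real part at most
$-\alpha_G<-\alpha$. So Lemma~\ref{lem:key} applies with $m_0=\rho/N$, and for
$0<\tau<\tau^\ast$ every eigenvalue of the Jacobian satisfies
$\re\lambda<-\alpha$. By Lemma~\ref{lem:lin}(a), the equilibrium has rate
$\alpha$, and in particular it is locally unique. Finally,
$\|\Lb\xb\|+\|\hb(\xb)\|=O(\|\xb-\xb^\ast\|)$ near $\xb^\ast$, which gives the
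remaining terms of the estimate. \qed

\section{Proof of Theorem~\ref{thm:coupled}}
\label{app:coupled}

We first check Lemma~\ref{lem:adjoint} in the coupled setting. For
$\bxi=\col(\bxi_x,\bxi_\zeta)\in\cE$ and $\pb=\col(\vb,\bm\mu)\in\cY$,
\[
\langle\Ab(\bchi)\bxi,\pb\rangle
=K_{0c}\,\bxi_x^\top\vb+K_{0h}(\Jb(\xb)\bxi_x+\Lb_q\bxi_\zeta)^\top\bm\mu
=\bxi^\top\Bb(\bchi)\Kb_0\pb .
\]
To solve $\Ab(\bchi^\ast)\bxi=\pb$, choose $\bxi_x$ with $\Lb\bxi_x=\vb$. By
Assumption~\ref{asm:rank}, we can add a vector $\one\otimes\sbf$ to $\bxi_x$
so that the blocks of $\bm\mu-\Jb(\xb^\ast)\bxi_x$ sum to zero. Then take
$\bxi_\zeta=\Lb_q^+(\bm\mu-\Jb(\xb^\ast)\bxi_x)$.

Every zero of $\yb$ has $\xb=\one\otimes\sbf$ with $\sbf\in\Omega$. So
$\bchi^\ast$ locally minimizes the same function $\phi(\xb)$ on
$\{\yb=\zero\}$. On $\ker\Ab(\bchi^\ast)$ we have
$\bxi_\zeta=-\Lb_q^+\Jb(\xb^\ast)\bxi_x$. Lemma~\ref{lem:lagrange} therefore
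gives \eqref{eq:kkt} with the curvature bound replaced by
\[
\bxi^\top\Hb\bxi\ge\frac\rho N\|\bxi_x\|^2
\ge\frac{\rho}{N(1+\kappa^2)}\|\bxi\|^2 .
\]
The rest of Appendix~\ref{app:main} applies with
$m_0=\rho/(N(1+\kappa^2))$. It proves the estimate for initial states near
$(\bchi^\ast,\zb^\ast)$. For small $\delta$ the stated initial condition
ensures this nearness, because on $\cE$
\[
\bzeta-\bzeta^\ast
=\Lb_q^+\big(\hb(\xb)+\Lb_q\bzeta\big)-\Lb_q^+\big(\hb(\xb)-\hb(\xb^\ast)\big),
\]
and $\hb$ is continuous. \qed

\section{Proof of Proposition~\ref{prop:sharp}}

(a) If $0<\alpha<\bar\alpha$, Lemma~\ref{lem:key} applies with any
$m_0\in(\alpha,m)$. The two preceding proofs are otherwise unchanged.

(b) Let $\Delta_\tau(\lambda)$ be the determinant of the linear system
\eqref{eq:eig}. It is a polynomial in $(\tau,\lambda)$. For $\tau>0$ its zeros
are the eigenvalues of the Jacobian of the realization, and
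$\Delta_0\not\equiv0$ by Lemma~\ref{lem:key}. By \eqref{eq:eig2}, $\Delta_0$
has the factor $\det(\lambda\Ib-\Gam)$. If $m<\infty$, a minimizer $\bxi$ in
the definition of $m$ satisfies $\Ab\bxi=\zero$ and
$\Hb\bxi-m\bxi\in(\ker\Ab)^\perp=\im\Ab^\sharp$, so $\Delta_0(-m)=0$. Hence
$\Delta_0$ has a zero with real part $-\bar\alpha$. By Hurwitz's theorem on
zeros of locally uniform limits, every neighborhood of this zero contains a
zero of $\Delta_\tau$ for all small $\tau$. Lemma~\ref{lem:lin}(b) now gives
the claim.

(c) Near $\bchi^\ast$ the operator $\Ab(\bchi)\Ab(\bchi)^\sharp$ is
invertible. The ideal input is therefore uniquely given by
\[
\ub(\bchi)=-\Kb_0\big(\Ab(\bchi)\Ab(\bchi)^\sharp\big)^{-1}
\big(\Ab(\bchi)\nabla f(\bchi)+\Gb(\yb(\bchi))\big).
\]
It is $C^1$ and equals $\Kb_0\pb^\ast$ at $\bchi^\ast$, which is thus an
equilibrium. Let $\mathbf S$ be the Jacobian of the ideal dynamics there.
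Differentiating the vector field and the identity
$\Ab(\bchi)\dot{\bchi}=\Gb(\yb(\bchi))$ gives
\[
\mathbf S\bxi+\Hb\bxi\in\im\Ab^\sharp,\qquad \Ab\mathbf S\bxi=\Gam\Ab\bxi .
\]
These two conditions determine $\mathbf S\bxi$, since $\Ab$ is injective on
$\im\Ab^\sharp$. So $\mathbf S\bxi=\lambda\bxi$ if and only if \eqref{eq:eig}
holds with $\tau=0$ for some $\pb$. As $\bxi=\zero$ forces $\pb=\zero$, the
eigenvalues of $\mathbf S$ are exactly the zeros of $\Delta_0$. By
Lemma~\ref{lem:key} and the proof of (b), their largest real part is
$-\bar\alpha$. Both assertions on rates follow from Lemma~\ref{lem:lin}. \qed

\section{Proof of Theorem~\ref{thm:euler}}

By Lemma~\ref{lem:lin}(b), the eigenvalues of $D\Phi(\zero)$ have real part
less than $-\alpha$. So \eqref{eq:V} holds on a small sublevel set of $V$, on
which also $V(\Phi(\eb))\le c\|\eb\|^2$ for some $c>0$. On this set, for
$0<T<T^\ast:=1/(2c)$,
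\[
V(\eb+T\Phi(\eb))\le(1-2\alpha T)V(\eb)-T\big(\tfrac12-cT\big)\|\eb\|^2
\le e^{-2\alpha T}V(\eb).
\]
The iterates thus remain in the set and satisfy
$V(\eb^k)\le e^{-2\alpha kT}V(\eb^0)$. Since $\|\yb(\bchi)\|=O(\|\eb\|)$, the
estimate follows. \qed

\end{document}
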